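# Sharp bounds on the number of objectives in the linear vectorization of convex-valued set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set-valued optimization problem with compact convex image sets can be replaced by a multiobjective problem whose objectives are extremal values of linear functionals. Eichfelder and Rocktäschel showed that finitely many functionals capture all weakly minimal solutions up to a tolerance $\varepsilon$, provided that the normalized dual cone is compact and a boundedness condition holds. We determine how many functionals are needed. For a Lipschitz objective map on a bounded subset of $\mathbb R^n$, with an image space of dimension $2\le m\le\infty$, the worst-case number is of order
$$\varepsilon^{-\min\{m-1,\ (m+n-1)/2,\ 2n\}}.$$
This holds for every closed, convex, pointed and solid ordering cone and for the lower, upper and set less relations. The upper bound follows from an estimate in terms of covering numbers, which needs no continuity and is also sharp in finite dimensions. Finiteness requires only a totally bounded family of image sets, and no compactness in the dual space.

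**Key Words:** set-valued optimization, multiobjective optimization, vectorization, covering numbers, worst-case bounds

**Mathematics subject classifications (MSC 2020):** 90C48, 90C29, 90C59, 52A27

## 1 Introduction

In the set approach to set-valued optimization, two decisions are compared by an order relation between their image sets. Problems of this kind arise, for example, in robust and bilevel optimization; see [10] for background. For compact convex image sets, Jahn [8] expressed the usual set relations through the minima and maxima of the functionals in the dual cone. The result is a vector optimization problem with infinitely many objectives. Multiobjective solvers need finitely many, and their cost grows quickly with that number.

The passage to finitely many objectives is due to Eichfelder and Rocktäschel [7]. Their main result [7, Theorem 3.12] assumes that the set $K^*$ of unit functionals in the dual cone is compact and that the weakly minimal, or weakly maximal, points of the image sets are uniformly bounded. It provides finitely many functionals such that every weakly minimal solution of the set-valued problem is weakly $\varepsilon$-minimal for the resulting multiobjective problem. The functionals form a net in $K^*$, so an $m$-dimensional image space leads to a number of objectives of order $\varepsilon^{-(m-1)}$.

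A second scheme, based on slack vectors, was proposed in [6]. It handles nonconvex image sets in finite dimensions for the lower relation. The two schemes are compared in [5], which also identifies problem classes for which the replacement is exact; see also [11]. We are not aware of earlier work that determines the number of functionals required in [7, Theorem 3.12].

This paper determines that number in the worst case, up to constant factors. Suppose that the image sets lie in the unit ball of an $m$-dimensional space, and that $N$ of them represent all the others up to an error of order $\varepsilon$. We show that
$$O\Big(\min\big\{\varepsilon^{-(m-1)},\ \sqrt N\,\varepsilon^{-(m-1)/2},\ N^2\big\}\Big)$$
functionals suffice and that this is optimal for all $N$ and $\varepsilon$. The bound $O(N^2)$ holds in every normed space, and the resulting finiteness statement contains [7, Theorem 3.12]. For Lipschitz maps on bounded subsets of $\mathbb R^n$, the optimal exponent of $1/\varepsilon$ is
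$$\gamma(n,m):=\min\Big\{m-1,\frac{m+n-1}{2},2n\Big\}=\begin{cases}m-1,& m\le n+1,\\ (m+n-1)/2,& n+1\le m\le 3n+1,\\ 2n,& 3n+1\le m\le\infty.\end{cases}\tag{1.1}$$
It is smaller than the exponent obtained from [7] whenever $m>n+1$. The saving comes from adapting the functionals to the problem. We count objectives only, and not the effort of finding them.

The geometric idea behind the middle term comes from polytope approximation. Arya, da Fonseca and Mount [3] treat large caps of a convex body directly and small caps through polarity and the Mahler volume. Lemma 3.4 below is a summed version, for convex functions, of the volume-sensitive bound of Arya, Arya, da Fonseca and Mount [2, Theorem 4.2]. We prove it directly and combine it with the standard method of random choice and alteration [1].

Section 2 fixes the setting. Section 3 contains the upper bounds and their consequence for approximations of the solution set. In Section 4 we construct examples showing that the bounds are sharp.

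## 2 Preliminaries

The following setting is that of [7], apart from the trivial case $\dim Y=1$. We write $\mathbb B$ for the closed unit ball of $Y$, $d_H$ for the Hausdorff distance and $|\cdot|$ for Euclidean norms and cardinalities.

**Assumption 2.1** *The real normed space $Y$ has dimension $m\in\{2,3,\dots,\infty\}$, and $C\subseteq Y$ is a closed, convex, pointed cone with nonempty interior. A unit vector $k^0$ and a number $\rho>0$ with $k^0+\rho\mathbb B\subseteq C$ are fixed. The set $S$ is a nonempty subset of a real normed space, and $F\colon S\rightrightarrows Y$ has nonempty, compact, convex values.*

With the dual cone $C^*$, put
$$K^*:=\{\ell\in C^*\mid\|\ell\|=1\},\qquad \Delta:=\{\ell\in C^*\mid \ell(k^0)=1\}.$$
These sets correspond to each other by scaling, since
$$\rho\|\ell\|\le \ell(k^0)\le\|\ell\|\quad\text{for all }\ell\in C^*.\tag{2.1}$$

**Definition 2.2** *For nonempty $A,B\subseteq Y$ we write $A\preccurlyeq^l_C B$ if $B\subseteq A+C$, and $A\preccurlyeq^u_C B$ if $A\subseteq B-C$. If both hold, we write $A\preccurlyeq^s_C B$. Replacing $C$ by $\operatorname{int}(C)$ gives the relations $\prec^*_C$, $*\in\{l,u,s\}$. The set $\operatorname{argwMin}^*(F,S,C)$ of weakly minimal solutions of*
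$$\min_{x\in S}F(x)\ \text{ w.r.t. } C\tag{SOP$^*$}$$
*consists of those $\bar x\in S$ for which no $x\in S$ satisfies $F(x)\prec^*_CF(\bar x)$.*

By [7, Lemma 2.10], this agrees with the solution concept used there. The relations have the following dual description.

**Lemma 2.3** ([8, Lemma 2.1], [7, Lemma 3.2]) *Suppose that Assumption 2.1 holds and that $A,B\subseteq Y$ are nonempty, compact and convex. Then $A\preccurlyeq^l_CB$ is equivalent to $\min_A\ell\le\min_B\ell$ for all $\ell\in\Delta$, and $A\preccurlyeq^u_CB$ is equivalent to $\max_A\ell\le\max_B\ell$ for all $\ell\in\Delta$. Strict inequalities characterize $\prec^l_C$ and $\prec^u_C$.*

Accordingly, we set $v^l_x(\ell):=\min_{F(x)}\ell$ and $v^u_x(\ell):=\max_{F(x)}\ell$. For finite sets $\mathcal L,\mathcal U\subseteq K^*$, not both empty, the multiobjective problem of [7] is
$$\min_{x\in S}f_{\mathcal L,\mathcal U}(x):=\Big(\big(v^l_x(\ell)\big)_{\ell\in\mathcal L},\ \big(v^u_x(\ell)\big)_{\ell\in\mathcal U}\Big)\tag{MOP($\mathcal L,\mathcal U$)}$$
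with the componentwise order. Let $e$ be the all-ones vector. For $\varepsilon\ge0$, the set $\varepsilon\operatorname{argwMin}(f_{\mathcal L,\mathcal U},S)$ consists of those $\bar x\in S$ for which no $x\in S$ satisfies $f_{\mathcal L,\mathcal U}(x)<f_{\mathcal L,\mathcal U}(\bar x)-\varepsilon e$ in all components. The prefix is dropped for $\varepsilon=0$.

**Definition 2.4** *For $\varepsilon>0$, let $p^*(F,\varepsilon)\in\mathbb N\cup\{\infty\}$ be the least value of $|\mathcal L|+|\mathcal U|$ for which*
$$\operatorname{argwMin}(f_{\mathcal L,\mathcal U},S)\subseteq\operatorname{argwMin}^*(F,S,C)\subseteq\varepsilon\operatorname{argwMin}(f_{\mathcal L,\mathcal U},S).\tag{2.2}$$
*Here $\mathcal U=\emptyset$ is required if $*=l$, and $\mathcal L=\emptyset$ if $*=u$.*

The first inclusion in (2.2) always holds by Lemma 2.3.

A point $y\in A$ is weakly minimal in $A$ if $(y-\operatorname{int}(C))\cap A=\emptyset$, and weakly maximal if $(y+\operatorname{int}(C))\cap A=\emptyset$. Let $R^l$ be the supremum of the norms of the weakly minimal points of all sets $F(x)$. Define $R^u$ in the same way with weakly maximal points, and let $R^s:=\max\{R^l,R^u\}$. In this notation, [7, Theorem 3.12] states that $p^*(F,\varepsilon)<\infty$ if $K^*$ is compact and $R^*<\infty$.

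We measure the size of a problem with the pseudometrics
$$\delta^*(x,x'):=\sup_{\ell\in\Delta}|v^*_x(\ell)-v^*_{x'}(\ell)|\quad(*\in\{l,u\}),\qquad\delta^s:=\max\{\delta^l,\delta^u\}.$$
Let $N^*(\varepsilon)\in\mathbb N\cup\{\infty\}$ be the least number of closed $\delta^*$-balls of radius $\varepsilon$ with centers in $S$ that cover $S$. By (2.1),
$$\delta^*(x,x')\le\rho^{-1}d_H(F(x),F(x')).\tag{2.3}$$

We also need coordinates. Let $Y_0\ni k^0$ be a subspace of $Y$ of finite dimension $d+1\ge2$. The cone $C\cap Y_0$ is closed, pointed and solid in $Y_0$. Its dual cone is therefore solid, and the slice $\ell(k^0)=1$ of that dual cone is a compact convex set of dimension $d$. Placing the origin in the relative interior of the slice and scaling, we can identify $Y_0$ with $\mathbb R\times\mathbb R^d$ so that $k^0=(1,0)$ and the slice consists of the functionals
$$\ell_u(a,b):=a+\langle b,u\rangle,\qquad u\in D,\tag{2.4}$$
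where $D$ is compact and convex and contains $Q:=[-1,1]^d$. Every $\ell\in\Delta$ restricts on $Y_0$ to some $\ell_u$. If $Y_0=Y$, then $\Delta=\{\ell_u\mid u\in D\}$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $Y$, $C$, $k^0$, $\rho$, the chosen coordinates and, where it occurs, $n$.

## 3 Finite dimensional vectorization with few objectives

### 3.1 The size of the multiobjective subproblem

We look for a set of functionals that nearly reproduces every comparison between two image sets.

**Definition 3.1** *Let $\varepsilon>0$. A nonempty finite set $T\subseteq\Delta$ is an $\varepsilon$-test set for $*\in\{l,u\}$ if*
$$\max_{\ell\in T}\big(v^*_x(\ell)-v^*_{x'}(\ell)\big)\ge\sup_{\ell\in\Delta}\big(v^*_x(\ell)-v^*_{x'}(\ell)\big)-\varepsilon\tag{3.1}$$
*for all $x,x'\in S$. It is an $\varepsilon$-test set for $s$ if it is one for both $l$ and $u$. With $\hat T:=\{\ell/\|\ell\|\mid\ell\in T\}$, the associated pair $(\mathcal L,\mathcal U)$ is $(\hat T,\emptyset)$, $(\emptyset,\hat T)$ or $(\hat T,\hat T)$ for $*=l,u,s$, respectively.*

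**Proposition 3.2** *Under Assumption 2.1, the pair associated with an $\varepsilon$-test set $T$ for $*\in\{l,u,s\}$ satisfies (2.2). In particular, $p^*(F,\varepsilon)\le2|T|$.*

*Proof.* Let $\bar x\in\operatorname{argwMin}^*(F,S,C)$ and $x\in S$. For $*\in\{l,u\}$, Lemma 2.3 gives $\sup_\Delta(v^*_x-v^*_{\bar x})\ge0$. Hence $v^*_x(\ell)-v^*_{\bar x}(\ell)\ge-\varepsilon$ for some $\ell\in T$. Since $\|\ell\|\ge1$, the same inequality holds for $\ell/\|\ell\|$. For $*=s$, this argument applies to at least one of $l$ and $u$. In each case $f_{\mathcal L,\mathcal U}(x)<f_{\mathcal L,\mathcal U}(\bar x)-\varepsilon e$ fails. □

It is enough to verify (3.1) on a net.

**Lemma 3.3** *Suppose that Assumption 2.1 holds, that $*\in\{l,u\}$, and that the $\delta^*$-balls of radius $\varepsilon/5$ around $x^1,\dots,x^N\in S$ cover $S$. If a finite set $T\subseteq\Delta$ satisfies (3.1), with $\varepsilon/5$ in place of $\varepsilon$, for all pairs $(x^i,x^j)$, then $T$ is an $\varepsilon$-test set.*

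*Proof.* Every difference $v^*_x-v^*_{x'}$ is uniformly within $2\varepsilon/5$ of some $v^*_{x^i}-v^*_{x^j}$. Passing from one to the other changes the maximum and the supremum in (3.1) by at most $2\varepsilon/5$ each. □

The next lemma is the geometric step. For a continuous convex function $g\colon D\to\mathbb R$, a slope $b\in\mathbb R^d$ and $t>0$, define
$$e_b(u):=g(u)-\langle b,u\rangle-\min_{w\in D}\big(g(w)-\langle b,w\rangle\big),\qquad\Sigma_t(g,b):=\{u\in D\mid e_b(u)\le t\}.$$
Let $\mu$ be the uniform probability measure on $D$. The lemma says that few essentially different sets $\Sigma_t(g,b)$ have small measure; compare [2, Theorem 4.2].

**Lemma 3.4** *Let $g\colon D\to\mathbb R$ be convex and $1$-Lipschitz, and let $0<\eta\le1$. There is a finite family $\mathcal E$ of convex bodies in $D$ such that every $\Sigma_\eta(g,b)$ with $|b|\le1$ contains a member of $\mathcal E$, and*
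$$\sum_{E\in\mathcal E}\frac1{\mu(E)}\lesssim\eta^{-d}.$$

*Proof.* Put $t:=\eta/2$ and $\omega:=\operatorname{diam}D$. For $b\in\mathbb R^d$, let $E(b):=\Sigma_t(g,b)$, let $u_b$ be a zero of $e_b$, and define the norm
$$\|z\|_b:=\max_{u,u'\in E(b)}\langle z,u-u'\rangle.$$

*Step 1: nearby slopes.* By convexity, $u_b+t(u-u_b)/\max\{t,e_b(u)\}\in E(b)$ for all $u\in D$. Therefore
$$|\langle z,u-u_b\rangle|\le\frac{\|z\|_b}{t}\max\{t,e_b(u)\},\qquad\Sigma_{2t}(g,b)\subseteq u_b+2(E(b)-u_b).\tag{3.2}$$
Suppose that $\|b'-b\|_b\le t/2$, and set $\psi(u):=e_b(u)-\langle b'-b,u-u_b\rangle$. Then $|\psi-e_b|\le\frac12\max\{t,e_b\}$ and $\psi(u_b)=0$, so $-t/2\le\min\psi\le0$. Moreover, $e_{b'}=\psi-\min\psi$. Thus $e_b(u)\le t$ implies $e_{b'}(u)\le2t$, while $e_b(u)>2t$ implies $e_{b'}(u)>t$. In other words, $E(b)\subseteq\Sigma_{2t}(g,b')$ and $E(b')\subseteq\Sigma_{2t}(g,b)$. Using the inclusion in (3.2) for both $b$ and $b'$, we obtain
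$$\|b'-b\|_b\le\tfrac t2\quad\Longrightarrow\quad E(b)\subseteq\Sigma_\eta(g,b')\ \text{ and }\ \tfrac12\|\cdot\|_b\le\|\cdot\|_{b'}\le2\|\cdot\|_b.\tag{3.3}$$

*Step 2: a packing of slopes.* Let $|b|\le1$. Then $e_b$ is $2$-Lipschitz, so $E(b)\supseteq u_b+\frac t{2\omega}(D-u_b)$. Since $Q\subseteq D$, it follows that $t|z|/\omega\le\|z\|_b\le\omega|z|$. Hence
$$M(b):=\{b'\in\mathbb R^d\mid\|b'-b\|_b\le t/10\}$$
lies between the Euclidean balls around $b$ of radii $t/(10\omega)$ and $\omega/10$. Choose a maximal family $b_1,\dots,b_q$ in the unit ball for which the sets $M(b_i)$ are pairwise disjoint. It is finite, and $\sum_i\operatorname{vol}M(b_i)\lesssim1$.

For $|b|\le1$, maximality gives an index $i$ and a point $b'\in M(b)\cap M(b_i)$. By (3.3), $\|\cdot\|_{b_i}\le2\|\cdot\|_{b'}\le4\|\cdot\|_b$. Thus $\|b-b_i\|_{b_i}\le4t/10+t/10=t/2$, and (3.3) yields $E(b_i)\subseteq\Sigma_\eta(g,b)$. We take $\mathcal E:=\{E(b_1),\dots,E(b_q)\}$.

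*Step 3: volumes.* The product $\operatorname{vol}E(b)\cdot\operatorname{vol}\{z\mid\|z\|_b\le1\}$ is an affine invariant of $E(b)$. By John's theorem [9], some affine image of $E(b)$ lies between the centered Euclidean balls of radii $1$ and $d$. For this image, the second set contains the ball of radius $1/(2d)$. So the product is bounded below by a constant depending only on $d$. Consequently $1/\mu(E(b_i))\lesssim t^{-d}\operatorname{vol}M(b_i)$. Summing over $i$ completes the proof. □

One random sample can serve many functions at once, and Lemma 3.4 bounds what it misses.

**Proposition 3.5** *Let $g_1,\dots,g_N\colon D\to\mathbb R$. Assume that for all $j$ and all $u\in D$ there is an affine minorant of $g_j$ on $D$ that is exact at $u$ and has a slope of norm at most $1$. For every $0<\eta\le1$ there is a nonempty finite set $U\subseteq D$ with*
$$|U|\lesssim\min\{\eta^{-d},\sqrt N\,\eta^{-d/2}\}\quad\text{and}\quad\max_U(g_j-g_i)\ge\max_D(g_j-g_i)-\eta\ \text{ for all }i,j.$$

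*Proof.* The functions are convex and $1$-Lipschitz, so an $\eta/2$-net in $D$ gives the first bound.

For the second, let $\mathcal E_i$ be the family from Lemma 3.4 for $g_i$. Draw $P:=\lceil\sqrt N\eta^{-d/2}\rceil$ independent points with distribution $\mu$. A set $E$ is missed with probability $(1-\mu(E))^P\le1/(P\mu(E))$. The expected total number of missed members of $\mathcal E_1,\dots,\mathcal E_N$ is therefore $\lesssim N\eta^{-d}/P\le P$. Fix a sample that does not exceed this expectation and add one point from each missed set. The resulting set $U$ has $\lesssim P$ elements and meets every $\Sigma_\eta(g_i,b)$ with $|b|\le1$.

Let $\bar u$ maximize $g_j-g_i$ on $D$. Take a minorant $a+\langle b,\cdot\rangle$ of $g_j$ with $|b|\le1$ that is exact at $\bar u$, and take $u\in U\cap\Sigma_\eta(g_i,b)$. Then
$$g_j(u)-g_i(u)\ge a+\langle b,u\rangle-g_i(u)\ge a+\langle b,\bar u\rangle-g_i(\bar u)-\eta=g_j(\bar u)-g_i(\bar u)-\eta.\qquad\square$$

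This leads to our main theorem.

**Theorem 3.6** *Suppose that Assumption 2.1 holds. Let $*\in\{l,u,s\}$ and $\varepsilon>0$, and assume that $N:=N^*(\varepsilon/5)$ is finite.*

*(i) There is an $\varepsilon$-test set $T$ with $|T|\le2N^2$.*

*(ii) If $m<\infty$ and $\max\{R^*,\varepsilon\}\le R<\infty$, there is an $\varepsilon$-test set $T$ with*
$$|T|\lesssim\min\Big\{(R/\varepsilon)^{m-1},\ \sqrt N\,(R/\varepsilon)^{(m-1)/2},\ N^2\Big\}.$$

*In both cases the associated pair satisfies (2.2), and $p^*(F,\varepsilon)\le2|T|$.*

*Proof.* The union of a test set for $l$ and one for $u$ is a test set for $s$. Since $N^l,N^u\le N^s$, it suffices to treat $*\in\{l,u\}$ and to obtain the bound $N^2$ in (i). Choose $x^1,\dots,x^N$ as in Lemma 3.3.

For (i), select for each ordered pair $(x^i,x^j)$ one functional that attains the supremum in (3.1) up to $\varepsilon/5$. Then apply Lemma 3.3.

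For (ii), use (2.4) with $Y_0=Y$ and $d=m-1$. Fix $\kappa\ge1$ with $|b|\le\kappa\|(a,b)\|$ on $Y$, and put
$$g_i(u):=-\frac{v^l_{x^i}(\ell_u)}{\kappa R}\ \text{ if }*=l,\qquad g_i(u):=\frac{v^u_{x^i}(\ell_u)}{\kappa R}\ \text{ if }*=u.$$
A minimizer of $\ell_u$ on $F(x^i)$ is weakly minimal, and a maximizer is weakly maximal. The relevant extremizer $y$ therefore has norm at most $R$. With the corresponding sign, $w\mapsto\mp\ell_w(y)/(\kappa R)$ is an affine minorant of $g_i$ as required in Proposition 3.5. Apply that proposition with $\eta:=\varepsilon/(5\kappa R)$. By Lemma 3.3, $\{\ell_u\mid u\in U\}$ is an $\varepsilon$-test set. This gives the first two terms of the minimum, and (i) gives the third.

The last assertion is Proposition 3.2. □

The next proposition shows that Theorem 3.6 contains [7, Theorem 3.12]. It also shows that, for bounded problems, the covering hypothesis is necessary for test sets to exist at every accuracy.

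**Proposition 3.7** *Under Assumption 2.1, each of the following conditions implies $N^*(\varepsilon)<\infty$ for all $\varepsilon>0$.*

*(i) $K^*$ is compact and $R^*<\infty$.*

*(ii) The family $\{F(x)\mid x\in S\}$ is totally bounded for $d_H$. This holds, for example, if $S$ is compact and $F$ is continuous for $d_H$.*

*(iii) The union of the image sets is bounded, and $\varepsilon$-test sets for $*$ exist for all $\varepsilon>0$.*

*Proof.* The maximum of two totally bounded pseudometrics is totally bounded, so let $*\in\{l,u\}$.

In case (i), $\Delta$ is compact as a continuous image of $K^*$. The extrema defining $v^*_x$ are attained at points of norm at most $R^*$. Hence these functions are $R^*$-Lipschitz and bounded by $R^*/\rho$ on $\Delta$, and the Arzelà–Ascoli theorem applies.

Case (ii) follows from (2.3).

In case (iii), (3.1) gives $\delta^*(x,x')\le\max_T|v^*_x-v^*_{x'}|+\varepsilon$. The restrictions $v^*_x|_T$ form a bounded, and thus totally bounded, subset of $\mathbb R^T$. Hence $N^*(2\varepsilon)<\infty$. □

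Condition (ii) can be used, for instance, in the space of continuous functions on $[0,1]$ with the pointwise order. There $K^*$ is not compact, since point evaluations have mutual distance $2$.

**Corollary 3.8** *Suppose that Assumption 2.1 holds, that $S\subseteq\mathbb R^n$ is bounded and that $F$ is Lipschitz for $d_H$. Then*
$$p^*(F,\varepsilon)\le c\,\varepsilon^{-\gamma(n,m)}\qquad\text{for all }0<\varepsilon\le1\text{ and }*\in\{l,u,s\}.$$
*The constant $c$ depends on $F$ and $S$ only through bounds on $\operatorname{diam}S$, on the Lipschitz constant and on the norms of the image points.*

*Proof.* The image sets are uniformly bounded, and (2.3) gives $N^*(\varepsilon/5)=O(\varepsilon^{-n})$. Use Theorem 3.6 (ii) if $m<\infty$, and Theorem 3.6 (i) otherwise. □

### 3.2 Transferring approximations of the solution set

A solver usually returns only a representative part of the solution set of (MOP($\mathcal L,\mathcal U$)). In [7, Theorem 3.15], its quality is transferred to (SOP$^*$) when the functionals form a net in $K^*$. The test sets of Theorem 3.6 serve this purpose as well.

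**Theorem 3.9** *Suppose that Assumption 2.1 holds and that $(\mathcal L,\mathcal U)$ is associated with an $\varepsilon$-test set $T$ for $*\in\{l,u,s\}$. Let $\varepsilon'\ge0$ and $\mathcal A\subseteq\operatorname{argwMin}(f_{\mathcal L,\mathcal U},S)$. Assume that each $x\in S$ has some $\bar x\in\mathcal A$ with $f_{\mathcal L,\mathcal U}(\bar x)\le f_{\mathcal L,\mathcal U}(x)+\varepsilon'e$. Then $\mathcal A\subseteq\operatorname{argwMin}^*(F,S,C)$, and every such pair satisfies*
$$F(\bar x)-(\varepsilon+\varepsilon'/\rho)k^0\preccurlyeq^*_CF(x).$$

*Proof.* The inclusion is part of (2.2). Let $*\in\{l,u\}$. By (2.1), $v^*_{\bar x}-v^*_x\le\varepsilon'/\rho$ on $T$. By (3.1), $v^*_{\bar x}-v^*_x\le\varepsilon+\varepsilon'/\rho$ on $\Delta$. Since $\ell(k^0)=1$ on $\Delta$, Lemma 2.3 gives the claim. For $*=s$, apply this to both $l$ and $u$. □

## 4 Worst-case examples

In this section $Y$ and $C$ are arbitrary subject to Assumption 2.1. We fix a subspace $Y_0$ with coordinates (2.4) and build the image sets from perturbations of a quadratic function on $\mathbb R^d$. The constant $c_0$ below depends only on $d$ and is chosen in Lemma 4.3.

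**Definition 4.1** *A family $(h_x)_{x\in S}$ of functions $\mathbb R^d\to\mathbb R$ is admissible if the following conditions hold.*

*(H1) Each $h_x$ is $c_0$-Lipschitz, $|h_x|\le c_0$, and $h_x+c_0|\cdot|^2$ is convex.*

*(H2) Each $h_x$ is nonnegative or nonpositive and has a zero in $Q$. Any nonnegative member and any nonpositive member have a common zero in $Q$.*

*The family has $P$ obstructions of height $\eta>0$ if there are pairs $(x_i^+,x_i^-)$, $i=1,\dots,P$, with $h_{x_i^+}\ge0\ge h_{x_i^-}$ and $\inf h_{x_i^-}=-\eta$, for which the sets*
$$Z_i:=\{u\in\mathbb R^d\mid h_{x_i^+}(u)-h_{x_i^-}(u)<\eta\}$$
*are pairwise disjoint.*

Each obstruction forces a functional of its own.

**Lemma 4.2** *There is a constant $c_1>0$ with the following property. For every admissible family and every $*\in\{l,u,s\}$ there is a map $F\colon S\rightrightarrows Y$ with nonempty compact convex values in $\mathbb B$ such that*
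$$d_H(F(x),F(x'))\le\|h_x-h_{x'}\|_\infty\quad\text{for all }x,x'\in S,$$
*and such that $p^*(F,\varepsilon)\ge P$ whenever the family has $P$ obstructions of height $\eta$ and $\varepsilon\le c_1\eta$.*

*Proof.* Put $g_x:=h_x+c_0|\cdot|^2$ and $r:=\max_{u\in D}|u|$. The subgradients of $g_x$ at points of $D$ have norm at most $M_1:=c_0(1+2r)$. With $M_2:=2c_0+M_1r$, define
$$G(x):=\Big\{(a,b)\in Y_0\ \Big|\ |b|\le M_1,\ \ \inf h_x-M_2\le a\le\min_{w\in D}\big(g_x(w)-\langle b,w\rangle\big)\Big\}.$$
These sets are compact and convex, and they lie in $R_0\mathbb B$ for a constant $R_0\ge1$. For every $|b|\le M_1$, the interval allowed for $a$ is nonempty. Its endpoints move by at most $\|h_x-h_{x'}\|_\infty$ when $x$ is replaced by $x'$. Since $\|(1,0)\|=1$, this also bounds $d_H(G(x),G(x'))$. For $u\in D$ we have
$$\max_{G(x)}\ell_u=g_x(u),\qquad\min_{G(x)}\ell_u=\inf h_x-M_2-M_1|u|,\tag{4.1}$$
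where the maximum is attained by taking a subgradient of $g_x$ at $u$ for $b$. Let $F:=G/R_0$ if $*\in\{u,s\}$, and $F:=-G/R_0$ if $*=l$.

By (H2), for every ordered pair $(x,x')$ there is a $u\in Q$ with $h_x(u)\ge h_{x'}(u)$. Indeed, take a zero of $h_{x'}$ if both functions are nonnegative, a zero of $h_x$ if both are nonpositive, and a common zero otherwise. On the other hand, every $\ell_u$ with $u\in D$ is positive on $\operatorname{int}(C)\cap Y_0$. By (4.1), a relation $\prec^*_C$ between two image sets would thus force a strict inequality between the two functions on all of $D$. Hence $\operatorname{argwMin}^*(F,S,C)=S$.

Set $c_1:=\rho/(2R_0)$, and let $(\mathcal L,\mathcal U)$ satisfy (2.2) with $\varepsilon\le c_1\eta$. Each $\ell\in\mathcal L\cup\mathcal U$ restricts on $Y_0$ to $\ell(k^0)\ell_{u(\ell)}$, where $u(\ell)\in D$ and $\ell(k^0)\ge\rho$. Suppose that some $Z_i$ contains none of the points $u(\ell)$. Put $(\bar x,x):=(x_i^+,x_i^-)$ if $*\in\{u,s\}$, and $(\bar x,x):=(x_i^-,x_i^+)$ if $*=l$. By (4.1), every component of $f_{\mathcal L,\mathcal U}(\bar x)-f_{\mathcal L,\mathcal U}(x)$ is at least $\rho\eta/R_0>\varepsilon$. For the components indexed by $\mathcal L$ in the case $*=s$, this uses $\inf h_{x_i^+}-\inf h_{x_i^-}=\eta$. We have contradicted (2.2). So each of the disjoint sets $Z_i$ contains some $u(\ell)$, and $|\mathcal L|+|\mathcal U|\ge P$. □

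We use two kinds of perturbations. The first has sharp zeros on a shifted lattice, and the second selects one cell of that lattice.

Write $\|w\|_{\mathbb T}$ for the distance from $w$ to the integer lattice in the maximum norm. Let $\varphi$ be the $1$-periodic function with $\varphi(t)=t(1-t)/2$ on $[0,1]$, and put $\Phi(w):=\sum_{j=1}^d\varphi(w_j)$. Then $\Phi$ is bounded and Lipschitz, vanishes on $\mathbb Z^d$ and satisfies $\Phi\ge\|\cdot\|_{\mathbb T}/4$. Moreover, $\Phi+|\cdot|^2/2$ is convex, because $\varphi(t)+t^2/2$ is the piecewise linear interpolant of $t^2/2$ at the integers.

Fix a smooth function $\chi\colon\mathbb R^d\to[0,1]$ that equals $1$ on $\frac12Q$ and has support in $\operatorname{int}Q$. For $k\in\mathbb N$ and $0<\eta\le1/(32k)$, set
$$\theta:=\sqrt{8k\eta}\le\tfrac12,\qquad\Gamma:=\{\sigma\in2\theta\mathbb Z^d\mid\sigma+\theta Q\subseteq\tfrac12Q\}.$$
Then $0\in\Gamma$ and $|\Gamma|\asymp\theta^{-d}$. For $\tau\in\mathbb R^d$ and $\sigma\in\Gamma$, define
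$$\alpha_\tau(u):=\theta^2\chi(u)\,\Phi(u/\theta-\tau),\qquad\beta_\sigma(u):=-\eta\big(1-\chi((u-\sigma)/\theta)\big).$$
Directly from the definitions,
$$\|\alpha_\tau-\alpha_{\tau'}\|_\infty\lesssim\theta^2|\tau-\tau'|,\qquad\|\beta_\sigma\|_\infty=\eta.\tag{4.2}$$
We call $V\subseteq\mathbb R^d$ *separated* if $\|\tau-\tau'\|_{\mathbb T}\ge1/k$ for all distinct $\tau,\tau'\in V$.

**Lemma 4.3** *For a suitable $c_0$ depending only on $d$, every family of functions of the form $\lambda\alpha_\tau$ or $\lambda\beta_\sigma$, with $\lambda\in[0,1]$, is admissible. If it contains $\alpha_\tau$ for all $\tau$ in a separated set $V$, and $J$ of the functions $\beta_\sigma$, then it has $|V|J$ obstructions of height $\eta$.*

*Proof.* Condition (H1) is preserved under multiplication by $\lambda\in[0,1]$. It holds for $\beta_\sigma$, since $\eta\le\theta^2\le1$ gives uniform bounds on all derivatives up to order two.

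The function $\Psi(u):=\theta^2\Phi(u/\theta-\tau)$ is uniformly bounded and uniformly Lipschitz, and $\Psi+|\cdot|^2/2$ is convex. With $\partial_z^2h(u):=h(u+z)+h(u-z)-2h(u)$, we have
$$\partial_z^2(\chi\Psi)(u)=\chi(u)\,\partial_z^2\Psi(u)+\Psi(u)\,\partial_z^2\chi(u)+\sum_\pm\big(\chi(u\pm z)-\chi(u)\big)\big(\Psi(u\pm z)-\Psi(u)\big).$$
The right-hand side is at least $-c|z|^2$, where $c$ depends only on $d$. For large $c_0$, the continuous function $\alpha_\tau+c_0|\cdot|^2$ is therefore midpoint convex, and hence convex. This gives (H1) for $\alpha_\tau=\chi\Psi$.

The cube $\sigma+\frac\theta2Q$ contains a point of $\theta(\tau+\mathbb Z^d)$. Both $\alpha_\tau$ and $\beta_\sigma$ vanish at that point, which gives (H2).

Finally, let $\alpha_\tau(u)-\beta_\sigma(u)<\eta$. Then $-\beta_\sigma(u)<\eta$, so $u\in\sigma+\theta\operatorname{int}Q$. This determines $\sigma$ and gives $\chi(u)=1$. From $\alpha_\tau(u)<\eta$ we now obtain $\|u/\theta-\tau\|_{\mathbb T}<4\eta/\theta^2=1/(2k)$, which determines $\tau\in V$. Thus the sets belonging to different pairs $(\tau,\sigma)$ are disjoint. □

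The first consequence is that Theorem 3.6 (ii) is sharp over the whole range of its parameters.

**Theorem 4.4** *Let $Y$ and $C$ be as in Assumption 2.1 with $m<\infty$, and let $*\in\{l,u,s\}$. For all $N\in\mathbb N$ and $0<\varepsilon\le1$ there is a problem with $|S|\le N$ and nonempty compact convex image sets in $\mathbb B$ such that*
$$p^*(F,\varepsilon)\gtrsim\min\big\{\varepsilon^{-(m-1)},\ \sqrt N\,\varepsilon^{-(m-1)/2},\ N^2\big\}.$$

*Proof.* Take $d=m-1$ and $\eta:=\varepsilon/c_1$. If $N=1$ or $\eta>1/32$, the claim follows from $p^*\ge1$. Otherwise let
$$k:=\big\lfloor\min\{(N/2)^{1/d},\,1/(32\eta)\}\big\rfloor,\qquad V:=\{0,\tfrac1k,\dots,\tfrac{k-1}k\}^d,\qquad J:=\min\{\lfloor N/2\rfloor,|\Gamma|\}.$$
The functions $\alpha_\tau$, $\tau\in V$, together with $J$ of the functions $\beta_\sigma$, form a family with at most $N$ members. Lemmas 4.2 and 4.3 give $p^*(F,\varepsilon)\ge k^dJ$.

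If $1/(32\eta)\le(N/2)^{1/d}$, then $k^d\asymp\varepsilon^{-d}$. Otherwise $k^d\asymp N$ and $|\Gamma|\asymp N^{-1/2}\varepsilon^{-d/2}$, so $k^dJ\gtrsim\min\{N^2,\sqrt N\varepsilon^{-d/2}\}$. □

The contradiction in the proof of Lemma 4.2 involves only two feasible points at a time. Taking $N$ large therefore shows that a pair $(\mathcal L,\mathcal U)$ chosen independently of $F$ needs $\gtrsim\varepsilon^{-(m-1)}$ elements, even if it only has to serve all two-point problems with image sets in $\mathbb B$. Among such choices, the net of [7] has optimal order.

To show that Corollary 3.8 is sharp, we must arrange the perturbations along $n$ parameters in a Lipschitz way. We do this by winding a linear subspace through the torus of lattice shifts. From now on let
$$d:=\min\{m-1,3n\},\qquad\nu:=\min\{n,d\},\qquad\gamma:=\gamma(n,m).$$
By (1.1), $\gamma=\nu+\min\{(d-\nu)/2,\,n\}$.

**Lemma 4.5** *For every $0<\eta\le1/32$ there is a family $(h_x)_{x\in\mathbb R^n}$ of the kind considered in Lemma 4.3 that has $\gtrsim\eta^{-\gamma}$ obstructions of height $\eta$ and satisfies*
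$$h_x=0\ \text{ for }x\notin(0,1)^n,\qquad\|h_x-h_{x'}\|_\infty\lesssim|x-x'|\ \text{ for all }x,x'.$$

*Proof.* Let $k:=\lfloor(32\eta)^{-\nu/d}\rfloor$. Then $1\le k\le1/(32\eta)$ and
$$k^d\asymp\eta^{-\nu},\qquad\theta^{-2\nu}\asymp k^{d-\nu},\qquad|\Gamma|\asymp\eta^{-(d-\nu)/2}.\tag{4.3}$$

We first find a linear map $\Lambda\colon\mathbb R^\nu\to\mathbb R^d$ of norm $\lesssim1$ such that $\Lambda([0,\theta^{-2}]^\nu)$ contains a separated set $V$ with $|V|\gtrsim k^d$. Put $I:=\{0,\frac1k,\dots,\frac{k-1}k\}^\nu$. If $\nu=d$, take the identity and $V=I$.

If $\nu<d$, choose $W\subseteq\{0,\dots,\lfloor\theta^{-2}\rfloor-1\}^\nu$ with
$$|W|=\min\big\{\lfloor\theta^{-2}\rfloor^\nu,\ \lceil(k/2)^{d-\nu}\rceil\big\}\asymp k^{d-\nu}.$$
Let $A$ be a $(d-\nu)\times\nu$ matrix with independent entries, uniformly distributed in $[0,1]$. For distinct $w,w'\in W$, the vector $A(w-w')$ is uniformly distributed modulo $\mathbb Z^{d-\nu}$. Hence $\|A(w-w')\|_{\mathbb T}<1/k$ has probability at most $(2/k)^{d-\nu}$. The expected number of unordered pairs with this property is at most $|W|/2$. Fix a matrix $A$ with at most $|W|/2$ such pairs, and delete one point from each. This leaves a set $W'$ with $|W'|\ge|W|/2$.

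Define $\Lambda\xi:=(\xi,A\xi)$ and $V:=\Lambda(W'+I)$. Points with different $I$-parts are separated by their first $\nu$ coordinates. Distinct points with the same $I$-part are separated by the remaining coordinates. Thus $V$ is separated, and $|V|=k^\nu|W'|\gtrsim k^d$.

Next fix a Lipschitz function $\lambda\colon\mathbb R^n\to[0,1]$ that equals $1$ on $[\frac2{10},\frac3{10}]^n$ and vanishes outside $(\frac1{10},\frac4{10})^n$. Put
$$\tau(x):=\theta^{-2}\Lambda(10x_1-2,\dots,10x_\nu-2).$$
Choose $\Gamma'\subseteq\Gamma$ with $J:=\min\{|\Gamma|,\lfloor1/(4\eta)\rfloor^n\}$ elements. In $(\frac12,1)^n$, choose pairwise disjoint open balls of radius $\eta$ with centers $z_\sigma$, $\sigma\in\Gamma'$. Define
$$h_x:=\lambda(x)\,\alpha_{\tau(x)}+\sum_{\sigma\in\Gamma'}\max\Big\{0,\,1-\frac{|x-z_\sigma|}\eta\Big\}\beta_\sigma.$$
For each $x$, at most one term is nonzero. By (4.2), each term is Lipschitz in $x$ with a constant $\lesssim1$. The same holds for the sum, since at most two terms contribute to any difference $h_x-h_{x'}$.

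The family contains all $\alpha_\tau$, $\tau\in V$, and all $\beta_\sigma$, $\sigma\in\Gamma'$. By Lemma 4.3 and (4.3), its number of obstructions is at least
$$|V|J\gtrsim\eta^{-\nu}\min\{\eta^{-(d-\nu)/2},\eta^{-n}\}=\eta^{-\gamma}.\qquad\square$$

Let $\mathcal F_n$ be the class of maps $F\colon[0,1]^n\rightrightarrows Y$ that are $1$-Lipschitz for $d_H$ and have nonempty compact convex values in $\mathbb B$.

**Theorem 4.6** *Let $Y$ and $C$ be as in Assumption 2.1, $n\in\mathbb N$ and $*\in\{l,u,s\}$.*

*(i) For $0<\varepsilon\le1$,*
$$\sup_{F\in\mathcal F_n}p^*(F,\varepsilon)\asymp\varepsilon^{-\gamma(n,m)}.$$

*(ii) There is a single map $F\in\mathcal F_n$ such that, for all sufficiently small $\varepsilon>0$,*
$$p^*(F,\varepsilon)\gtrsim\big(\varepsilon\log^4(1/\varepsilon)\big)^{-\gamma(n,m)}.$$
*Hence the exponent in Corollary 3.8 cannot be lowered, even if the constant may depend on $F$ arbitrarily.*

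*Proof.* The upper bound in (i) is Corollary 3.8. For the lower bound, restrict the family of Lemma 4.5 to $[0,1]^n$. This keeps all obstructions constructed there. Apply Lemma 4.2 and scale the resulting map by a fixed factor so that it belongs to $\mathcal F_n$. Since $p^*(tF,t\varepsilon)=p^*(F,\varepsilon)$ for $t>0$, a choice $\eta\asymp\varepsilon$ proves the claim for small $\varepsilon$. For the remaining values of $\varepsilon$, use $p^*\ge1$.

For (ii), let $(h^j_x)$, $j\ge5$, be the family of Lemma 4.5 for $\eta=2^{-j}$, and put $r_j:=j^{-2}$. Since $\sum_{j\ge5}r_j<1/4$, there are pairwise disjoint cubes $x^j+r_j[0,1]^n\subseteq[0,1]^n$ and pairwise disjoint cubes $Q_j:=u^j+r_jQ\subseteq Q$. For $x\in x^j+r_j[0,1]^n$, set
$$h_x(u):=r_j^2\,h^j_{(x-x^j)/r_j}\big((u-u^j)/r_j\big),$$
and set $h_x:=0$ for all other $x$.

This scaling preserves (H1). Each level is Lipschitz in $x$ on $\mathbb R^n$ with a constant $\lesssim r_j$, and the levels have disjoint supports in $x$. Hence $\|h_x-h_{x'}\|_\infty\lesssim|x-x'|$. Within one level, (H2) is inherited. It also holds between levels $i\ne j$, because nonnegative members of level $j$ vanish outside $Q_j$, while every member of level $i$ has a zero in $Q_i$.

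The family is therefore admissible. For every $j\ge5$ it has $\gtrsim2^{j\gamma}$ obstructions of height $j^{-4}2^{-j}$. Lemma 4.2 and a fixed scaling give $F\in\mathcal F_n$ and $c_2>0$ such that
$$p^*(F,\varepsilon)\gtrsim2^{j\gamma}\quad\text{whenever }\varepsilon\le c_2\,j^{-4}2^{-j}.$$
For small $\varepsilon$, the largest such $j$ satisfies $j\lesssim\log(1/\varepsilon)$ and $2^{j+1}>c_2/(\varepsilon(j+1)^4)$. This proves (ii). □

## 5 Conclusion and Outlook

For compact convex image sets, we have determined the worst-case number of objectives needed in the scheme of [7]. In finite-dimensional image spaces the answer is expressed through a covering number of the family of image sets. For Lipschitz maps of $n$ bounded variables it is $\varepsilon^{-\gamma(n,m)}$ up to constants, and the exponent stops growing once $m\ge3n+1$. For example, with $n=2$ and $m=11$, the order $\varepsilon^{-10}$ of a net in $K^*$ drops to $\varepsilon^{-4}$.

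Our lower bounds concern objectives given by linear functionals and make no claim about other schemes, such as that of [6]. The optimal exponents for maps with a convex graph, and the computational cost of finding small test sets, are natural questions that are not settled here.

## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

[3] S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648. Preliminary version in *Proceedings of the 28th Symposium on Computational Geometry*, 2012.

[4] D. Kuroiwa. The natural criteria in set-valued optimization. *RIMS Kôkyûroku*, 1031:85–90, 1998. (Source for the set approach of Definition 2.2.)

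[5] G. Eichfelder, T. Gerlach, E. Quintana, and S. Rocktäschel. On two vectorization schemes for set-valued optimization. Preprint, Optimization Online, January 2025.

[6] G. Eichfelder, E. Quintana, and S. Rocktäschel. A vectorization scheme for nonconvex set optimization problems. *SIAM Journal on Optimization*, 32(2):1184–1209, 2022.

[7] G. Eichfelder and S. Rocktäschel. Solving set-valued optimization problems using a multiobjective approach. *Optimization*, doi:10.1080/02331934.2021.1988596. Numbering as in the preprint of July 7, 2021.

[8] J. Jahn. Vectorization in set optimization. *Journal of Optimization Theory and Applications*, 167(3):783–795, 2015.

[9] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, 1948.

[10] A. A. Khan, C. Tammer, and C. Zălinescu. *Set-valued Optimization*. Springer, 2015.

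[11] On vectorization strategies in set optimization. *Mathematical Methods of Operations Research*, doi:10.1007/s00186-025-00912-4.
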